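# The Trainability Boundary of Tanh Networks: Positive Area and Full Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the boundary between the learning rates at which gradient descent converges and those at which it diverges. Sohl-Dickstein observed numerically that this boundary is fractal for networks with one hidden layer and one learning rate per layer. We prove that for overparameterized tanh networks it is a nowhere dense set of positive area, so its Hausdorff dimension is exactly two. The result concerns full-batch gradient descent on the square loss, without regularization. It holds for any number $N\ge2$ of positively correlated unit inputs in general position, any width $n\ge4N-5$, and almost every initialization whose residuals have a common sign. For an explicit interval of output-layer rates, the loss grows exponentially at all but a vanishing proportion of the large input-layer rates. Yet each of the divergent rates we construct is a limit of rates at which training converges to zero loss.

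## 1 Introduction

The choice of learning rate is a basic problem in the training of neural networks. For a quadratic loss, a single threshold separates convergence from divergence. For non-convex losses the picture is richer. The loss may rise and then fall again, as in the catapult phase of Lewkowycz et al. [5], and the iterates may be chaotic, as shown by Kong and Tao [4] and Chen et al. [2]. Zhu et al. [13] observed a fractal set of convergent initializations in a product of four scalars.

Sohl-Dickstein [11] trained networks with one hidden layer, using a separate learning rate for each layer, and plotted the pairs of rates at which training succeeds. The boundary of this set appeared fractal over more than ten decades of scale. His box-counting estimates range from $1.17$ to $1.98$, with $1.66$ for full-batch tanh networks. Torkamandi [12] reported similar pictures for transformers, and Liu [7] produced them from simple perturbations of quadratic functions. Ly and Gong [8] related the unpredictability of training to fractal basin geometry.

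The closest rigorous work is that of Liang and Montúfar [6], on two-layer linear networks. With an $\ell_2$ penalty, they proved that a planar quotient of the convergence boundary in initialization space is topologically self-similar, and they estimated its dimension numerically as $1.249$. Without the penalty, their convergence region is an ellipsoid up to a null set. To our knowledge, it has remained open whether the trainability boundary of a nonlinear, unregularized network can have dimension greater than one.

This paper answers that question. For the tanh architecture of [11], under explicit assumptions on the width, data and initialization, the boundary has positive area (Theorem 5.2). A set of divergent rates of positive area is riddled with convergent ones, much like the basins of Alexander et al. [1].

The mechanism is saturation. A large input-layer step saturates every neuron, and the output weights then grow geometrically. The growing gradient eventually throws the least saturated neuron across the origin. Usually it lands deep in the opposite saturated region, and divergence continues. A very small change of the learning rate can instead make it land where it separates the samples. After enough such landings the network can fit the data stably.

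Our measure estimate uses nested intervals, bounded distortion and summable losses. This scheme follows Jakobson's parameter exclusion [3] and McMullen's proof that the Julia sets of the sine family have positive area [9]. We also use a Koenigs linearization [10]. All the estimates needed are proved below.

**Definition 1.1.** Given samples $(x_j,y_j)\in\mathbb R^d\times\mathbb R$, $j=1,\dots,N$, let
$$f(x)=\sum_{k=1}^n v_k\tanh\langle w_k,x\rangle,\qquad \mathcal L=\frac12\sum_{j=1}^N\big(f(x_j)-y_j\big)^2 .$$
Gradient descent with rates $(\theta,\eta)\in(0,\infty)^2$ is the simultaneous update $w_k\leftarrow w_k-\theta\nabla_{w_k}\mathcal L$, $v\leftarrow v-\eta\nabla_v\mathcal L$.

**Definition 1.2.** Fix the data and the initialization. Let $\mathcal C$ be the interior of the set of rates at which the weights converge to a point of zero loss. Let $\mathcal D$ be the set of rates at which the loss tends to infinity. The *trainability boundary* $\mathcal B$ is the set of rates every neighbourhood of which meets both $\mathcal C$ and $\mathcal D$ in sets of positive area.

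## 2 Saturated networks

We use the following notation. The Euclidean norm, and the length of a subset of $\mathbb R$, are written $|\cdot|$. The all-ones vector is $\mathbf 1$, the mean label is $\bar y$, and $S^\dagger$ is the pseudoinverse of $S$. Put
$$K_{lj}=\langle x_l,x_j\rangle,\qquad h_{kj}=\langle w_k,x_j\rangle,\qquad \Phi_{jk}=\tanh h_{kj},\qquad z=\Phi v-y,$$
and $h_k=(h_{kj})_j$. Gradient descent becomes
$$h_{kl}\leftarrow h_{kl}-\sum_j K_{lj}\,\theta v_kz_j\operatorname{sech}^2h_{kj},\qquad v\leftarrow v-\eta\Phi^{\mathsf T}z. \tag{2.1}$$

Throughout, $N\ge2$, $n\ge4N-5$, and the following assumptions hold.

* **(A1)** $0<K_{lj}<K_{jj}$ whenever $l\ne j$.
* **(A2)** The initial residuals $z_1,\dots,z_N$ are all positive or all negative.
* **(A3)** For each $j$ the $N$ numbers $K_{lj}$ are distinct, and for $j\ne j'$ the $N$ ratios $K_{lj}/K_{lj'}$ are distinct. At initialization $\|v\|_1\neq|\bar y|$, and the $nN$ numbers $\mu_{kl}=\big|v_k\sum_jK_{lj}z_j\operatorname{sech}^2h_{kj}\big|$ are nonzero and distinct.

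For distinct unit inputs, (A1) only asks for positive inner products. Assumption (A3) excludes a null set, as verified in Section 5.1.

Let $\pi(j)$ be the index $l$ that minimizes $K_{lj}$. By (A1), $\pi(j)\ne j$. Along an orbit of $\pi$, the number $K_{\pi(j)j}$ decreases strictly until $\pi(\pi(j))=j$. Hence every orbit ends in a cycle of length two.

Put $M=\lfloor (n-1)/2\rfloor$ and
$$\Lambda_+=(n-N+2)N,\qquad \Lambda_-=nN-(N-1)(M-N+3),\qquad J=\Big(\frac2{\Lambda_+},\frac2{\Lambda_-}\Big).$$
Since $M\ge2N-3$, we have $(n-M)N\le\Lambda_-<\Lambda_+\le nN$. For $n\ge12N$, the interval $J$ contains $(2.2/(nN),\,2.5/(nN))$.

The *margin* of neuron $k$ is $m_k=\min_j|h_{kj}|$. The *pattern* of the network is the $N\times n$ matrix $S_{jk}=\operatorname{sign}h_{kj}$. Neuron $k$ is *aligned* if its column is $s_k\mathbf 1$ with $s_k=\pm1$. A pattern is *admissible* if at most $M$ of its columns are not aligned.

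For admissible $S$, the matrix $SS^{\mathsf T}$ has positive entries. By the Perron–Frobenius theorem, its largest eigenvalue $\Lambda$ is simple and has a positive unit eigenvector $b$. The unit vector $a=S^{\mathsf T}b/\sqrt\Lambda$ satisfies
$$|a_k|\le\|b\|_1/\sqrt\Lambda,\qquad a_k=s_k\|b\|_1/\sqrt\Lambda\quad\text{if $k$ is aligned}. \tag{2.2}$$
In particular, $\langle a,a'\rangle>0$ for two admissible patterns that share more than $n/2$ aligned columns.

If $m$ columns are not aligned, testing on $\mathbf 1$ gives $\Lambda\ge(n-m)N$. The trace is $nN$, so the other eigenvalues are at most $MN$, which is less than $2/\eta$ for $\eta\in J$. We call $S$ *unstable* if $\eta\Lambda>2$, and then put
$$\rho=\eta\Lambda-1,\qquad \omega=2\log\rho,\qquad A=\langle a,v-S^\dagger y\rangle .$$
The matrix $I-\eta S^{\mathsf T}S$ multiplies $a$ by $-\rho$ and has norm at most one on $a^\perp$.

For large $\theta$, (A1)–(A3) show that the first step aligns every neuron, with $s_k=-\operatorname{sign}(v_kz_1)$ and
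$$|h_{kl}(1)|=\mu_{kl}\theta+s_kh_{kl}(0). \tag{2.3}$$
This pattern has $\Lambda=nN$ and is unstable for $\eta\in J$. The vector $v(1)$ does not depend on $\theta$. The amplitude $A=(\langle s,v(1)\rangle-\bar y)/\sqrt n$ is affine in $\eta$, and it is nonzero at $\eta=0$ by (A3). Let $J^*$ be obtained from $J$ by removing the zero of this affine function, if there is one, and the finitely many numbers $2/\|S\|^2$ with $S\in\{\pm1\}^{N\times n}$.

We fix $\eta\in J^*$ from now on. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the data, the initialization and $\eta$. They never depend on $\theta$ or on time. A dot denotes $d/d\theta$.

We also fix a small constant $\gamma\in(0,1/4)$ such that any two of the $\mu_{kl}$, and any two entries of a column of $K$, differ by a factor of at least $1+2\gamma$. One more upper bound on $\gamma$, depending only on $K$ and $n$, is imposed in Section 5.

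**Proposition 2.1.** *Let $q<1$, and let $T$ be large in terms of $q$. Suppose that at some time all margins are at least $(1+\gamma/2)T$, that $\theta(1+|v|)^2\le e^{(2+\gamma/2)T}$, and that $\|I-\eta' SS^{\mathsf T}\|\le q$. Then gradient descent with rates $(\theta,\eta')$ converges from this state to a point of zero loss.*

*Proof.* Let $V=1+|v|$ at the given time. Suppose that so far every $h_{kj}$ has moved by at most $1$ and $|v|\le C'V$, where $C'$ is a large constant depending on $q$. Then $\Phi=S+O(e^{-T})$, and the next increment of $h$, hence of $\Phi$, is $O(\theta Ve^{-(2+\gamma)T}|z|)$. The identity
$$z(t+1)=\big(I-\eta'\Phi(t)\Phi(t)^{\mathsf T}\big)z(t)+\big(\Phi(t+1)-\Phi(t)\big)v(t+1)$$
gives $|z(t+1)|\le\frac{1+q}2|z(t)|$. Thus $\sum_t|z(t)|\le CV/(1-q)$.

The total movement of $v$ is therefore at most $CV/(1-q)$, and that of $h$ is $O(e^{-\gamma T/2})$. So the supposition persists for all time. The increments of all weights are summable, and $z\to0$. ∎

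We next linearize the map $g(u)=e^{\omega}ue^{u}$ of $(0,\infty)$. Write $u_{-t}=g^{-t}(u)\le e^{-\omega t}u$ and define
$$F(u)=\log u-\sum_{t\ge1}u_{-t}=\lim_{t\to\infty}(\log u_{-t}+\omega t).$$
Let $\log_p$ denote the $p$-fold iterated logarithm.

**Proposition 2.2.** *The function $F$ is an increasing bijection of $(0,\infty)$ onto $\mathbb R$. Its inverse $E$ satisfies $E(x)\sim e^x$ as $x\to-\infty$, and*
$$\log E(x)=x+\sum_{t\ge1}E(x-\omega t). \tag{2.4}$$
*For large $u<u'$,*
$$uF'(u)\ge\frac1{2(\log u)^2},\qquad F(u')-F(u)\le C(\log_4u'-\log_4u). \tag{2.5}$$

*Proof.* We have $F\circ g=F+\omega$. Differentiating the limit gives $uF'(u)=\prod_{t\ge1}(1+u_{-t})^{-1}>0$, where the product converges locally uniformly. Together with the definition of $F$, this proves the assertions up to (2.4).

For large $u$ we have $u_{-1}\le\log u$ and $F(u_{-1})\ge0$. The latter says that $\sum_{t\ge2}u_{-t}\le\log u_{-1}$. Hence $\prod_t(1+u_{-t})\le(1+u_{-1})u_{-1}\le2(\log u)^2$.

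Also $u_{-p}\ge c\log_pu$ for $p=1,2,3$. Hence $F'(u)\le C/(u\log u\,\log_2u\,\log_3u)$, and we integrate. ∎

## 3 The jump of a saturated neuron

In this section, we follow the network until its least saturated neuron is thrown out of position, and we determine how the outcome depends on $\theta$.

**Definition 3.1.** Fix a large constant $C_0$. The state at a given time is *ready*, with level $T$, neuron $i$ and sample $j$, if the following conditions hold.

* **(R1)** The pattern is admissible and unstable, and neuron $i$ is aligned.
* **(R2)** $|h_{ij}|=T$, and $|h_{kl}|\ge(1+\gamma)T$ for all $(k,l)\ne(i,j)$.
* **(R3)** $1+|v|\le C_0|A|$, $\ \theta A^2\le e^{(2-\gamma)T}$, and $1\le\theta\le C_0T$.
* **(R4)** $|\dot h_k|\le e^{\sqrt{m_k}}$ for all $k$, $\ |\dot h_i|\le C_0|\dot T|$, and $B:=1/\theta+|\dot v|/|A|\le|\dot T|/\sqrt T$.

Start the clock at a ready state. The symbols $A,B,T,m_k$ and $s=s_i$ refer to time $0$. Define the *kicks* and the *phase* by
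$$u_t=2K_{jj}\,\theta\, s\,v_i(t)z_j(t)\operatorname{sech}^2h_{ij}(t),\qquad \varphi=\log\big(8K_{jj}\|b\|_1b_j\,\theta A^2\big)-2T .$$
By (R4),
$$\dot\varphi=-2\dot T\,\big(1+O(T^{-1/2})\big). \tag{3.1}$$
Let $\tau$ be the first time at which $u_t>\sqrt T$, and put
$$\kappa=u_\tau,\qquad P=\prod_{t<\tau}(1+u_t).$$
The passage from time $0$ to time $\tau+1$ is called a *jump* of *size* $\kappa$. A superscript $+$ denotes time $\tau+1$.

**Theorem 3.1.** *For a ready state of sufficiently large level, the following statements hold.*

1. *We have $\tau\asymp T$, and $|z(t)|\asymp|A|\rho^t$ for $t\le\tau$. Moreover,*
$$v^+=(-\rho)^{\tau+1}A\big(a+O(e^{-cT})\big),\qquad \theta|v^+|^2\le CTe^{2T},\qquad |\dot v^+|\le CB|v^+| .$$
2. *For $k\ne i$, both $h_k$ and $\dot h_k$ change by $O(e^{-cm_k})$.*
3. *There is a time $t_1$ with $\varphi+\omega t_1<0$ such that $u_t=O(e^{-cT})$ for $t\le t_1$, and*
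$$F(u_t)=\varphi+\omega t+O(e^{-cT})\qquad(t_1\le t\le\tau). \tag{3.2}$$
*Also $u_t\le\log\kappa\le2u_{\tau-1}\le2\sqrt T$ for $t<\tau$, and $1\le P\le2(\log\kappa)^2$.*
4. *We have $|\dot\kappa/\kappa|+|\dot P/P|\le C|\dot T|P$. For every $l$,*
$$sh_{il}^+=sh_{il}-\frac{K_{lj}}{2K_{jj}}\kappa+O(\log\kappa),\qquad s\dot h_{il}^+=\frac{K_{lj}}{K_{jj}}\,\kappa P\dot T\,\big(1+O(T^{-1/2})\big). \tag{3.3}$$

*Proof.* **Step 1: the trajectory.** Put $t_1=\lfloor\gamma T/(2\omega)\rfloor$, and let $t_2$ be the least $t$ with $\varphi+\omega t\ge\log T$. By (R3), $\varphi+\omega t_1\le-\gamma T/2+C$ and $t_1<t_2\le CT$. Furthermore,
$$\theta A^2\rho^{2t}\le CTe^{2T}\qquad(t\le t_2+1). \tag{3.4}$$

We prove by induction on $t\le\min(\tau,t_2)$ that $|h_k(t)-h_k(0)|\le T^{2/3}$ for every $k$. Assume this up to time $t$. At these times $\Phi=S+O(e^{-T})$. Each step therefore multiplies $v-S^\dagger y$ by $I-\eta S^{\mathsf T}S$, with an error $O(e^{-T}(1+|v|))$. There are at most $CT$ steps, so
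$$\begin{aligned}v(t)&=(-\rho)^tA\big(a+O(\rho^{-t}+Te^{-T})\big),\\ z(t)&=(-\rho)^tA\big(\sqrt\Lambda\, b+O(\rho^{-t}+Te^{-T})\big).\end{aligned} \tag{3.5}$$
The formula for $v$ also holds at time $t+1$. Since $b$ is orthogonal to $SS^\dagger y-y$, we have more precisely $\langle b,z(t)\rangle=\sqrt\Lambda(-\rho)^tA(1+O(Te^{-T}))$.

For $(k,l)\ne(i,j)$, (R2) and (3.4) give
$$\big|\theta v_kz_l\operatorname{sech}^2h_{kl}\big|\le CT\exp\big(2T-2|h_{kl}(0)|+2T^{2/3}\big)\le e^{-cm_k}. \tag{3.6}$$
Thus each neuron $k\ne i$ moves by $O(e^{-cm_k})$ in total, while
$$sh_{il}(t+1)=sh_{il}(0)-\frac{K_{lj}}{2K_{jj}}\sum_{t'\le t}u_{t'}+O(e^{-cT}). \tag{3.7}$$

For $t\le t_1$ we have $|u_t|\le C\exp(\varphi+\omega t+2T^{2/3})=O(e^{-cT})$. For $t\ge t_1$ we use (2.2), (3.5), (3.7) and $\operatorname{sech}^2h=4e^{-2|h|}(1+O(e^{-2|h|}))$. They show that $u_t>0$ and
$$\log u_t=\varphi+\omega t+\sum_{t_1\le t'<t}u_{t'}+O(e^{-cT}). \tag{3.8}$$
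After time $t_1$, each kick is therefore at least $e^{\omega/2}$ times the preceding one. If $t<\tau$, the sum in (3.7) is $O(\sqrt T)$, which closes the induction.

If time $t_2$ is reached, (3.8) gives $u_{t_2}\ge T/2$. So $t_1<\tau\le t_2$. This proves statements 1 and 2, apart from the derivatives.

**Step 2: the kicks.** By (2.4), each sequence $E(\varphi\pm\varepsilon+\omega t)$ satisfies (3.8) with $\varphi\pm\varepsilon$ in place of $\varphi$. Take $\varepsilon=e^{-cT/2}$, which dominates the errors in both recursions. Induction on $t\ge t_1$ gives
$$E(\varphi-\varepsilon+\omega t)\le u_t\le E(\varphi+\varepsilon+\omega t),$$
which is (3.2).

Since $F(\sqrt T)\to\infty$, it follows that $\varphi+\omega(\tau-1)\ge1$. Equation (3.8) at times $\tau$ and $\tau-1$ now gives
$$\sum_{t<\tau}|u_t|\le\log\kappa,\qquad \sum_{t<\tau-1}|u_t|\le\log u_{\tau-1},\qquad \log\kappa=u_{\tau-1}+\log u_{\tau-1}+\omega+o(1).$$
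Hence $u_{\tau-1}$ is large and $1\le P\le(1+u_{\tau-1})u_{\tau-1}$. Statement 3 and the first formula in (3.3) follow.

**Step 3: the derivatives.** We prove by induction on $t\le\tau$ that $|\dot h_k(t)|\le\exp(m_k^{2/3})$ for every $k$. Note that $c/T\le B\le e^{\sqrt T}$.

Under the induction hypothesis, $\dot\Phi=O(e^{-T})$. Each step multiplies $\dot v$ by $I-\eta\Phi^{\mathsf T}\Phi$ and adds $O(e^{-T}(1+|v|))$. Thus
$$|\dot v(t)|+|\dot z(t)|\le CB|A|\rho^t,$$
and the bound for $\dot v$ also holds at time $t+1$.

Differentiating a term in (3.6) multiplies its bound by at most $C(B+\exp(m_k^{2/3}))$, so its derivative is still $O(e^{-cm_k})$. Consequently $\dot h_k$ changes by $O(e^{-cm_k})$ for $k\ne i$, and (3.7) can be differentiated with error $O(e^{-cT})$. In the same way, $\dot u_t=O(e^{-cT})$ for $t\le t_1$.

For $t\ge t_1$, both $|v_i(t)|$ and $|z_j(t)|$ are at least $c|A|\rho^t$. Logarithmic differentiation of $u_t$ gives
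$$\frac{\dot u_t}{u_t}=O(B)-2s\dot h_{ij}(t)=-2\dot T\big(1+O(T^{-1/2})\big)+\sum_{t_1\le t'<t}u_{t'}\frac{\dot u_{t'}}{u_{t'}} .$$
The products $P_t=\prod_{t_1\le t'<t}(1+u_{t'})$ satisfy $P_t=1+\sum_{t_1\le t'<t}u_{t'}P_{t'}$. All coefficients are positive. After division by $-2\dot T$, comparison of the two recursions yields
$$\frac{\dot u_t}{u_t}=-2\dot TP_t\big(1+O(T^{-1/2})\big). \tag{3.9}$$
For $t<\tau$ this gives $|\dot h_i(t+1)|\le C|\dot T|P_{t+1}\le e^{C\sqrt T}$, which closes the induction.

Finally, $P=P_\tau(1+O(e^{-cT}))$, so (3.9) gives the bounds on $\dot\kappa/\kappa$ and $\dot P/P$. It also gives
$$\sum_{t\le\tau}\dot u_t=-2\dot T\big((1+\kappa)P_\tau-1\big)\big(1+O(T^{-1/2})\big).$$
Insert this in the derivative of (3.7), and use $|\dot h_i(0)|\le C_0|\dot T|$ and $\kappa>\sqrt T$. This proves the second formula in (3.3). ∎

We shall apply the theorem to consecutive jumps, using three observations.

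First, suppose that the state after a jump satisfies (R1) and (R2) with a level $T'\ge(1+\gamma)T-1$. Suppose also that the old and new patterns share more than $n/2$ aligned columns. There are finitely many patterns, so statement 1 and (2.2) give $1+|v^+|\le C_0|A^+|$, provided $C_0$ was chosen large enough. Since $CTe^{2T}\le e^{(2-\gamma)T'}$, condition (R3) holds again. Also $B^+\le CB$.

Second, the levels in such a sequence grow geometrically, so a neuron of margin $m$ waits through $O(\log m)$ jumps. During its whole wait, its preactivations and their derivatives change by $O(e^{-cm})$.

Third, the entries of each $\dot h_k$ are comparable to one another, by (2.3) before the first jump of neuron $k$ and by (3.3) afterwards. So the condition $|\dot h_i|\le C_0|\dot T|$ always holds.

The next proposition shows that the size of a jump is stable and can be prescribed.

**Proposition 3.1.** *Suppose that the state at a fixed time is ready for all $\theta$ in an interval $I$, with the same $S,i,j$. Suppose that $T$ is large and varies by a factor of at most $2$ on $I$, and that $|\dot T|\le D$.*

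*(a) If $T^{3/4}\le\kappa\le\exp(T^{1/4})$ at $\theta_0$ and $\delta$ is small, then $\tau$ is constant on the part of $I$ within distance $\delta/(D(\log\kappa(\theta_0))^2)$ of $\theta_0$. There $\kappa$ and $P$ vary by factors $1+O(\delta)$.*

*(b) If $|I|\inf_I|\dot T|\ge2\omega+2$ and $T^{4/5}\le\kappa^*\le\exp(T^{1/5})$ on $I$, then $I$ contains an interval of length $1/(D(\log\kappa^*)^3)$ on which $\tau$ is constant and $\kappa=\kappa^*(1+O(1/\log\kappa^*))$.*

*Proof.* (a) Each $u_t$ is continuous in $\theta$. Move away from $\theta_0$ for as long as $\tau$ is unchanged and $\kappa$ is within a factor $2$ of $\kappa(\theta_0)$. In this range $u_\tau\ge cT^{3/4}$, and the earlier kicks are at most $\log\kappa\le CT^{1/4}$. So $\tau$ cannot change at the end of the range. Theorem 3.1 bounds the derivatives of $\log\kappa$ and $\log P$ there by $CD(\log\kappa(\theta_0))^2$, and (a) follows.

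(b) By (3.1), there are $\theta_0\in I$ and an integer $t$ with $\varphi(\theta_0)+\omega t=F(\kappa^*)$. Necessarily $t>t_1$. By (2.5), $E(F(\kappa^*)+O(e^{-cT}))=\kappa^*(1+O(e^{-cT}))$, after decreasing $c$.

By (3.2), every kick up to time $\min(\tau,t-1)$ is at most $g^{-1}(2\kappa^*)<\sqrt T$. Hence $\tau\ge t$, and then $u_t=\kappa^*(1+O(e^{-cT}))>\sqrt T$. Thus $\tau=t$. Apply (a) with $\delta=2/\log\kappa^*$. ∎

## 4 Divergence at most large learning rates

In this section, we construct a large set of rates at which the neurons remain aligned forever. Let $\theta\in[\Theta,\Theta+1]$ with $\Theta$ large. By (2.3) and $\dot v(1)=0$, the state at time $1$ is ready. Number the consecutive jumps from this time by $r=1,2,\dots$, with levels $T_r$ and sizes $\kappa_r$. Call a jump *long* if $\kappa\ge T^{10}$.

**Proposition 4.1.** *Suppose that the first $r$ jumps are long. Then all neurons are aligned. If the last jump of neuron $k$ had sample $j$, level $T$, size $\kappa$ and product $P$, then*
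$$|h_{kl}|=\frac{K_{lj}}{2K_{jj}}\kappa\big(1+O(T^{-1/2})\big),\qquad |\dot h_{kl}|=\frac{K_{lj}}{K_{jj}}\kappa P|\dot T|\big(1+O(T^{-1/2})\big), \tag{4.1}$$
$$cm_k\le|\dot m_k|\le|\dot h_k|\le CT^3m_k\le m_k^2 . \tag{4.2}$$
*If the two smallest margins differ by a factor of at least $1+\gamma$, the state is ready again.*

*Proof.* We use induction on $r$, including the claim that $\frac12\min\mu_{kl}\le|\dot T|\le T^2$ at each jump. Alignment and (4.1) follow from (3.3) and the second observation after Theorem 3.1. They give $|\dot m_k|/m_k=2P|\dot T|(1+o(1))$. Since $1\le P\le8T$ and $m_k\ge cT^{10}$, we obtain (4.2) and the claim for the next jump of this neuron.

By (4.1), the margin of neuron $k$ is attained at $\pi(j)$, and its other entries are larger by a factor of at least $1+\gamma$. For a neuron that has not jumped, (2.3) gives the same gap. Thus (R1) and (R2) hold. The observations after Theorem 3.1 give (R3) and $B\le C^r/\theta$.

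Only the last inequality of (R4) remains. The first $n$ jumps are made by $n$ different neurons, at levels $\asymp\theta$. So for $r<n$ it follows from $B\le C^n/\theta$.

For $r\ge n$, some neuron has jumped at least $r/n$ times, and each jump raised its margin to at least the ninth power. Hence $r\le n(1+\log\log T_r)$ and
$$B\le(\log T_r)^C. \tag{4.3}$$
This suffices, because $|\dot T_{r+1}|\ge cT_{r+1}$. ∎

**Definition 4.1.** Let $m_1,\dots,m_n$ be the margins at the start of a jump. The jump is *clean* if $\kappa$ lies in none of the intervals $[m_k^{1/10},m_k^{10}]$. It is *safe* if none of $u_0,\dots,u_\tau$ lies in any of the intervals $[m_k^{1/11},m_k^{11}]$.

One of the margins is $T$, so a clean jump is long. A safe jump is clean. It has $u_{\tau-1}<T^{1/11}$, and therefore $T^{11}\le\kappa\le\exp(T^{1/4})$.

After a sequence of clean jumps, the margins of any two neurons that have jumped are separated by at least a ninth power. So Proposition 4.1 provides the next jump. After $r\ge n$ clean jumps, the margins in increasing order satisfy
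$$T_r^9\le X_1,\qquad X_k^9\le X_{k+1},\qquad \log X_n\le T_r . \tag{4.4}$$

Put $\ell(m)=1/\log\log m$. By (2.5), as $m\to\infty$,
$$F(m^{12})-F(m^{1/12})\le C\ell(m),\qquad F\big(e^{(\log m)^9}\big)-F(\sqrt m)\to0 . \tag{4.5}$$

**Theorem 4.1.** *There are sets $Z_\Theta\subset[\Theta,\Theta+1]$, with $|Z_\Theta|\to1$ as $\Theta\to\infty$, on which all jumps are clean and*
$$\lim_{t\to\infty}\frac1t\log\mathcal L(t)=2\log(nN\eta-1)>0 .$$
*For every $r\ge n$, each point of $Z_\Theta$ lies in an interval of length $\asymp T_r^{-4}$ on which the first $r$ jumps are clean and have constant neurons, samples and durations.*

*Proof.* We construct nested families of such intervals, called *cells of generation $r$*. Their union is denoted by $G_r$. All patterns in this proof are fully aligned, so $\rho=nN\eta-1$, $\omega$ and $F$ do not change.

**The first $n$ jumps.** Order the neurons so that $\mu_k=\min_l\mu_{kl}$ increases. As long as the jumps are clean, the neurons jump in this order. By Theorem 3.1, each jump multiplies $|A|$ by $(1-2/n)\rho^{\tau+1}(1+o(1))$. Together with (2.3), this gives
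$$\varphi_r\equiv\log\theta-2\mu_r\theta+\beta_r+o(1)\pmod\omega\qquad(r\le n),$$
with constants $\beta_r$.

Suppose that jump $r\le n$ is the first that is not safe. The margin responsible is either $\asymp\Theta$, or $\asymp\kappa_{r'}$ for some $r'<r$. By (3.2) and (4.5), respectively,
$$\varphi_r\equiv F(\Theta)+o(1)\qquad\text{or}\qquad\varphi_r-\varphi_{r'}\equiv o(1)\pmod\omega .$$
The $\mu_r$ are nonzero and distinct, so these conditions hold on a set of length $o(1)$.

Divide $[\Theta,\Theta+1]$ into equal intervals of length $\asymp\Theta^{-4}$. Keep those that contain a point whose first $n$ jumps are safe. Applying Proposition 3.1(a) $n$ times shows that these intervals are cells. On each of them, every $\kappa$ and $P$ so far varies by a factor $1+O(1/\Theta)$. We have $|G_n|=1-o(1)$.

**Later generations.** Let $I$ be a cell of generation $r-1\ge n$. By (4.2), every margin varies on $I$ by a factor $1+O(1/T_{r-1})$. Divide $I$ into equal intervals of length $\asymp T_r^{-4}$, and keep those that contain a point at which jump $r$ is safe.

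At such a point $(\log\kappa_r)^2\le\sqrt{T_r}$, and $|\dot T_r|\le T_r^2$ throughout $I$. By Proposition 3.1(a), the size and the product of this jump vary on a kept interval by factors $1+O(1/T_r)$. The kept intervals are therefore cells of generation $r$.

**The length lost in one generation.** Iterate (4.1) over the earlier jumps of the neuron that makes jump $r$. This expresses $|\dot T_r|$ on $I$ as a constant times a product of factors $\kappa P(1+O(T^{-1/2}))$, one for each of those jumps. Each $\kappa P$ varies on $I$ by a factor $1+O(1/T)$, and the levels grow by at least ninth powers. Hence $|\dot T_r|$ varies on $I$ by a factor of at most $2$.

By (3.1), $\varphi_r$ is monotone on $I$, and its derivative varies by a factor of at most $3$. By (4.2) and (4.4), its range has length at least $cT_{r-1}^5$. Consequently, the proportion of $I$ on which $\varphi_r\bmod\omega$ lies in a given arc of length $\delta$ is at most $C\delta$.

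The discarded intervals contain no safe point. By (3.2) and (4.5), their phases lie in $n$ arcs of length at most $C\ell(T_r)$. Summing over the cells gives
$$|G_{r-1}\setminus G_r|\le C\int_{G_{r-1}}\ell(T_r)\,d\theta . \tag{4.6}$$

In the same way, the second part of (4.5) shows that $T_r\le\kappa_r\le\exp((\log T_r)^8)$ on a proportion $o(1)$ of $I$. On the rest of $G_r\cap I$ we have $\ell(\kappa_r)\le\ell(T_r)/8$. On all of $G_r$ we have $\ell(\kappa_r)\le\ell(T_r)$. Therefore
$$\int_{G_r}\ell(\kappa_r)\,d\theta\le\frac14\int_{G_{r-1}}\ell(T_r)\,d\theta . \tag{4.7}$$

**Summation.** For $\theta\in G_{r-1}$, let $r^\circ<r$ be the preceding jump of the neuron that makes jump $r$. The map $r\mapsto r^\circ$ is injective, and $\ell(T_r)\le2\ell(\kappa_{r^\circ})$ by (4.1). Let $\Sigma$ be any partial sum of $\sum_{r>n}\int_{G_{r-1}}\ell(T_r)\,d\theta$. Separating the terms with $r^\circ\le n$ and using (4.7), we get
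$$\Sigma\le2n\,\ell(\Theta)+\tfrac12\Sigma .$$
By (4.6), the set $Z_\Theta=\bigcap_rG_r$ has length at least $|G_n|-C\ell(\Theta)=1-o(1)$.

On $Z_\Theta$, Theorem 3.1 shows that $|z|$ grows like $\rho^t$, up to one bounded factor per jump. The durations of the jumps tend to infinity, and the stated limit follows. ∎

## 5 Convergent rates near divergent rates

In this section, we show that every cell of high generation around a point of $Z_\Theta$ contains a convergent rate. We first describe the motions required of a single neuron, ignoring error terms.

Let $\{j,j'\}$ be a cycle of $\pi$. Consider an aligned neuron with
$$sh_l=pK_{lj'}-qK_{lj},\qquad p>0,\quad q\ge0. \tag{5.1}$$
By (4.1), a long jump with sample $j'$ produces this form with $q=0$. For $l\ne j$,
$$sh_l-sh_j=p(K_{lj'}-K_{jj'})+q(K_{jj}-K_{lj})\ge2\gamma pK_{jj'} .$$
So the margin is $T=pK_{jj'}-qK_{jj}$, it is attained at $j$, and the other entries are at least $(1+2\gamma)T$. Also $q/p<K_{jj'}/K_{jj}<1$. By (3.3), the next jump replaces $q$ by $q'=q+\kappa/(2K_{jj})$. We use two choices of $q'$.

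*Reflection to a prescribed margin $T'$.* Take $q'=(T'+pK_{j'j'})/K_{jj'}$. The neuron is again of the form (5.1), with the opposite sign, with $j$ and $j'$ interchanged, and with coefficients $(q',p)$. Its margin is $T'$. Its leading coefficient has grown by a factor of at least $K_{j'j'}/K_{jj'}>1$.

*Conversion.* Take $q'/p$ to be the midpoint of two consecutive ratios $K_{lj'}/K_{lj}$. All these ratios exceed $q/p$, so $q'-q\ge cp$. The new margin is at least $cp$, with $c$ depending only on $K$. There are $N-1$ choices of midpoint. The resulting sign columns form a basis of $\mathbb R^N$ together with $\mathbf 1$, and one of them satisfies $|\langle\mathbf 1,\sigma\rangle|\le1$.

Hence there is an integer $R$, depending only on $K$, with the following property. If a neuron of the form (5.1) has margin at least $H$ and is reflected $R$ times, then every conversion leaves it with margin at least $3H$. Put $Q=n(R+1)$. Our last requirement on $\gamma$ is $\gamma\le1/(4Q)$.

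**Theorem 5.1.** *For large $\Theta$, every $\theta^*\in Z_\Theta$ is a limit of points $\theta$ with $(\theta,\eta)\in\mathcal C$.*

*Proof.* At $\theta^*$ the levels tend to infinity, so every neuron jumps infinitely often. By (4.1), its successive samples follow an orbit of $\pi$. Take a cell containing $\theta^*$, of a generation $r$ so high that the last sample of each neuron lies on a cycle of $\pi$. Such cells shrink to $\theta^*$, so it suffices to find a convergent rate in each of them. Below, $o(1)$ refers to $r\to\infty$.

We prescribe a bounded number of further jumps by Proposition 3.1(b), passing to a subinterval each time. The first can be prescribed because the cell has length $\asymp T_r^{-4}$ and $|\dot T_{r+1}|\ge cT_r^9$. Suppose that a jump with $|\dot T|\le D$ has been given the size $\kappa^*$. The resulting interval is long enough for the next application whenever
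$$\inf|\dot T_{\mathrm{next}}|\ge D(\log\kappa^*)^4 . \tag{5.2}$$

**Step 1: bringing the margins together.** Number the neurons so that their margins at $\theta^*$ are $X_1<\dots<X_n$. Put
$$Y_k=X_n^{2\cdot10^k},\qquad H=Y_n^{20},\qquad H_\alpha=(1+\alpha/Q)H\quad(1\le \alpha\le Q).$$
By (4.4), $\log H\le CX_1^{1/9}$. Also $\log H\le C\log Y_1$ and $H_{\alpha+1}\ge(1+2\gamma)H_\alpha$.

Prescribe the next $n$ jumps so that neuron $k$ acquires the margin $Y_k(1+o(1))$. Prescribe the following $n$ jumps so that it acquires the margin $H_k(1+o(1))$. In both rounds the neurons jump in the order $1,\dots,n$.

These jumps are long, so Proposition 4.1 gives readiness. Each target satisfies $\log\kappa^*\le CX_1^{1/9}\le T^{1/5}$. At a level $T$, the right side of (5.2) is at most $T^3$ by (4.2). The next level is at least $T^8$, so the left side is at least $cT^8$. Thus all these prescriptions are possible.

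**Step 2: reflections and conversions.** We continue with rounds $\nu=0,\dots,R$. In round $\nu$, neuron $k$ jumps at the level $H_{\nu n+k}(1+o(1))$. If $\nu<R$, we reflect it to the margin $H_{(\nu+1)n+k}$.

In round $R$ we convert the neurons one after another, and we stop as soon as $\eta\Lambda<2$. Each of the first $N-1$ conversions is chosen to increase the rank of the pattern. Each later conversion is chosen with $|\langle\mathbf 1,\sigma\rangle|\le1$.

We claim that we stop after at least $N-1$ and at most $M$ conversions. After $m\le N-2$ conversions, $\Lambda\ge(n-m)N\ge\Lambda_+>2/\eta$. After $M$ conversions, pair each converted column $\sigma$ with a different aligned column. We have $\|\mathbf 1\mathbf 1^{\mathsf T}+\sigma\sigma^{\mathsf T}\|=N+|\langle\mathbf 1,\sigma\rangle|$, and $|\langle\mathbf 1,\sigma\rangle|\le N-2$ for every converted column. Therefore
$$\Lambda\le nN-2(N-1)-(N-1)(M-N+1)=\Lambda_-<2/\eta .$$
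This proves the claim. In particular, the final pattern has rank $N$.

**Step 3: these jumps can be prescribed.** We argue inductively over the jumps of Step 2. All target sizes are $\asymp H$, so they lie in the range of Proposition 3.1(b). By (3.3), the preactivations differ by $o(H)$ from the values described before the theorem.

The levels $H_\alpha\le2H$ are separated by factors $1+2\gamma$, and converted neurons have margins at least $(3-o(1))H$. This gives (R2).

Before we stop, each pattern is admissible. It is unstable because $\eta\in J^*$ excludes $\eta\Lambda=2$. Consecutive patterns share more than $n/2$ aligned columns. This gives (R1) and (R3).

By (4.1) and (4.2), at the start of round $0$ the entries of $\dot h_k$ lie between $cY_kH$ and $CY_k^2H(\log H)^2$ in absolute value. By (3.3), each later jump of neuron $k$ multiplies them by a factor between $cH$ and $CH(\log H)^2$. Since $\log H\le C\log Y_1$, the jump of neuron $k$ in round $\nu$ has
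$$Y_k^{1/2}H^{\nu+1}\le|\dot T|\le Y_k^3H^{\nu+1}.$$
As $Y_{k+1}=Y_k^{10}$ and $H=Y_n^{20}$, condition (5.2) holds both within a round and between rounds.

All the $|\dot h_k|$ are bounded by a fixed power of $H$, and $B\le(\log H)^C$ by (4.3) and $B^+\le CB$. This gives (R4) and completes the induction.

**Step 4: convergence.** Take $\theta$ in the last interval, and let $T$ be the level of the last conversion. The resulting pattern has rank $N$ and $\eta\Lambda<2$, so $\|I-\eta SS^{\mathsf T}\|<1$. There are finitely many patterns, so this norm is bounded away from $1$ independently of $r$. All margins are at least $(1+\gamma)T$, and $\theta(1+|v|)^2\le CTe^{2T}$.

The hypotheses of Proposition 2.1 therefore hold with strict inequalities. The state at this fixed time depends continuously on both rates, so they also hold for all nearby pairs of rates. Hence $(\theta,\eta)\in\mathcal C$. ∎

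We can now state the main result.

**Theorem 5.2.** *Let $N\ge2$ and $n\ge4N-5$, and assume (A1)–(A3). For all but finitely many $\eta\in J$,*
$$\lim_{\Theta\to\infty}\Big|\big\{\theta\in[\Theta,\Theta+1]:(\theta,\eta)\in\mathcal D\cap\overline{\mathcal C}\big\}\Big|=1 .$$
*The trainability boundary $\mathcal B$ is a closed, nowhere dense subset of $(0,\infty)^2$ of infinite area. Its intersection with any sufficiently large disc has positive area, and hence has Hausdorff and box dimension $2$.*

*Proof.* The limit follows from Theorems 4.1 and 5.1. The set $\mathcal D\cap\overline{\mathcal C}$ is Borel, so by Fubini's theorem it has infinite area. Each of its Lebesgue density points belongs to $\mathcal B$. Thus $\mathcal B$ has infinite area.

The set $\mathcal B$ is closed by definition. Since $\mathcal C$ is open and disjoint from $\mathcal D$, we have $\mathcal B\subset\overline{\mathcal C}\setminus\mathcal C$. The boundary of an open set is nowhere dense. ∎

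### 5.1 Examples

We first check that (A3) is generic when $d\ge2$. Each condition on the inputs says that an analytic function does not vanish. None of these functions vanishes identically, as coplanar unit vectors at generic angles show. So the conditions hold for almost all inputs, and also for almost all unit inputs.

Now fix inputs satisfying (A1), and any labels. The numbers $\mu_{kl}^2$ are analytic in the initial weights, so it suffices to see that none of the forbidden equalities holds identically.

* Taking $w_k=x_l$, $v_k$ large and all other output weights zero gives $\mu_{kl}>0=\mu_{k'l'}$ for $k'\ne k$.
* Under (A2) and $v_k\neq0$, an equality $\mu_{kl}=\mu_{kl'}$ means $\sum_j\langle\xi,x_j\rangle z_j\operatorname{sech}^2h_{kj}=0$, where $\xi=x_l-x_{l'}$. At $w_k=0$ and $w_{k'}=\xi$, the derivative of this expression in $v_{k'}$ is $\sum_j\langle\xi,x_j\rangle\tanh\langle\xi,x_j\rangle>0$.

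The set $\|v\|_1=|\bar y|$ is also null. Hence (A3) holds for almost every initialization that satisfies (A2).

**Example 5.1 (Positive features).** Take almost any $N$ unit vectors with positive coordinates, and any positive labels. Use the mean-field initialization, with nondegenerate Gaussian $w_k$ and independent $v_k\sim\mathcal N(0,n^{-2})$. Given the $w_k$, each $f(x_j)$ is a centred Gaussian variable of variance at most $1/n$. So for $n\ge4N-5$, the conclusions of Theorem 5.2 hold with probability at least
$$1-\sum_{j=1}^Ne^{-ny_j^2/2}.$$

**Example 5.2 (Gaussian data).** The model of [11] is $\alpha_1W_1\tanh(\alpha_0W_0x)$, trained on the mean squared error with rates $\eta_0,\eta_1$. Its inputs, labels and weights are standard Gaussian. It reduces to Definition 1.1 with $w=\alpha_0W_0$, $v=\alpha_1W_1$, $\theta=2\alpha_0^2\eta_0/N$ and $\eta=2\alpha_1^2\eta_1/N$.

Assumptions (A1) and (A2) define a nonempty open set. So for $d\ge2$, $N\ge2$ and $n\ge4N-5$, the boundary in the $(\eta_0,\eta_1)$-plane has positive area with positive probability.

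## 6 Conclusion

This article proves that the trainability boundary of an unregularized tanh network can have the largest possible dimension, and even positive area. For positively correlated unit inputs in general position and positive labels, this happens with probability tending to one as the width grows. Every divergent run constructed in Section 4 is approximated, to any accuracy and for any length of time, by runs that end at zero loss.

The theorem has two limitations. First, it requires $2\le N\le(n+5)/4$ together with (A1) and (A2), so it does not cover the sample sizes $N=1$ and $N=272$ used at width $16$ in [11]. Second, it concerns exact arithmetic and unlimited training time. The convergent runs pass through losses far beyond floating-point range, so the theorem does not predict the box-counting slopes measured after a fixed number of steps.
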